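# Sharp Minimax Exponents for Transfer Learning with Wide One-hidden Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A shift in the feature covariance that is harmless for linear regression can be very costly for a wide neural network. We quantify this cost for norm-bounded one-hidden layer ReLU networks in the minimax framework of Mousavi Kalan, Fabian, Avestimehr and Soltanolkotabi. Suppose the eigenvalues of the source covariance, relative to the target covariance, are $1+i^{-\alpha}$. For sample sizes polynomial in the dimension $d$, we determine the minimax risk up to a subpolynomial factor, jointly in both sample sizes and the transfer distance. For identical tasks and $n_S$ source samples alone it is $(d/n_S)^{\min\{2\alpha,1/2\}}$. The shift therefore leaves the exponent unchanged exactly when $\alpha\ge 1/4$, although the feature distributions become mutually singular as soon as $\alpha\le1/2$. If the eigenvalues are only known to lie in $[1,\kappa]$, the worst-case number of source samples needed for risk $\eta$ is quasi-polynomial, namely $d^{(1+o(1))\log(1/\eta)/(2\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1})}$. The matching upper bounds rest on a dimension-free inequality obtained by continuing the risk to complex covariances.

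## 1 Introduction

Transfer learning uses plentiful source data to reduce the need for target data. Mousavi Kalan et al. [1] proved minimax lower bounds for this problem with Gaussian features. Their bounds have the same form for linear models and one-hidden layer networks. The covariance shift enters through one operator norm, and for nearby tasks the bounds count a source sample as a fixed number of target samples. For networks with unknown hidden weights and more hidden units than outputs, however, the factor $\sigma_{\min}(V)=\min_{|u|=1}|Vu|$ in their bound is zero. This leaves several questions:

*What is a source sample worth to a wide network? Which property of the two covariances decides this? Can transfer succeed when source and target features almost never fall in the same region?*

We answer these questions with matching lower and upper bounds on the exponent of the risk. The operator norm does not determine the exponent, but the decay of the spectrum does. Without decay, no polynomial number of source samples drives the target risk to zero as $d\to\infty$. This holds even for identical tasks whose covariances are within a factor of two.

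**Related work.** For linear models, Zhang et al. [2] give minimax bounds that match up to constants. Ge et al. [3] treat regular parametric models once the sample is large enough. Our lower bounds concern models with more parameters than samples. Without a shift, the high-dimensional rate $\sqrt{d/n}$ for norm-bounded networks goes back to Barron [4], with lower bounds for such classes in [5].

Hanneke and Kpotufe [6] assume a Hölder-type relation between source and target errors. The closest transfer inequality to ours is that of Kalavasis, Zadik and Zampetakis [7] for low-degree polynomials. Its constants involve density ratios, which diverge with $d$ for the shifts of interest here. The network learners of Chandrasekaran et al. [8] may reject when they detect a shift. Rates that multiply powers of the two sample sizes are known for Hölder regression in fixed dimension, where they arise from regions of low source density; see Zamolodtchikov [9] and the references there. To our knowledge, neither the threshold $1/4$ nor the quasi-polynomial sample complexity was known.

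Several of our tools are borrowed. Cancelling neurons with alternating signs appears in the statistical query lower bounds of Diakonikolas et al. [10]. Our analytic families follow Stein's interpolation method [11], and Polyanskiy, Suresh and Wu [12] used the three-lines theorem for minimax rates in population recovery. Our estimator is a multiscale polyhedral estimate in the sense of Juditsky and Nemirovski [13].

## 2 Problem Setup

We first describe the model and then the minimax risk.

### 2.1 Transfer Learning Model

We use the model of [1] with a fixed hidden-to-output layer and one output:
$$f_W(x)=V\varphi(Wx),\qquad W\in\mathbb R^{\ell\times d},\qquad V=\ell^{-1/2}(1,\dots,1,-1,\dots,-1).$$
Here $\varphi$ is the ReLU, $\ell$ is even, and $V$ has $\ell/2$ entries of each sign. We observe $n_S$ source samples with $x\sim P=\mathcal N(0,\Sigma_S)$ and regression function $f_S=f_{W_S}$. We also observe $n_T$ target samples with $x\sim Q=\mathcal N(0,\Sigma_T)$ and regression function $f_T=f_{W_T}$. The samples are independent, and labels carry independent $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$. Throughout, $n=n_S+n_T\ge d\ge2$.

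We assume $\Sigma_S\succeq\Sigma_T\succ0$, the favorable case in linear regression. After a linear change of variables,
$$\Sigma_T=I,\qquad \Sigma_S=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad \lambda_1\ge\dots\ge\lambda_d\ge1 .$$
The transfer distance of [1] is then $\|W_S-W_T\|_F$, and its transfer coefficients are $r_S=\lambda_1$ and $r_T=1$.

### 2.2 Minimax Framework

Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

**Definition 1** (Minimax excess risk). For $\Delta\in[0,1]$, let $\mathcal P_\Delta$ be the set of pairs with $\|W_S\|_F,\|W_T\|_F\le1$ and $\|W_S-W_T\|_F\le\Delta$. Put
$$\mathcal R=\inf_{\hat f}\sup_{(W_S,W_T)\in\mathcal P_\Delta}\mathbb E\|\hat f-f_T\|_Q^2 .$$

Our lower bounds hold for all estimators. Our upper bounds are attained by networks $f_{\widehat W_T}$, which may depend on $\Delta$, $\sigma$ and the covariances.

The class in [1] has no norm constraint, but without one the risk is infinite. Indeed, with probability $2^{-n}$ all samples have $x_1\le0$. The data then cannot distinguish $0$ from an arbitrarily large multiple of $\varphi(x_1)$.

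We use two symmetric convex sets $\mathcal B\subset\mathcal A$:
$$\mathcal B=\overline{\operatorname{conv}}\{\pm\varphi(w\cdot x):|w|\le1\},\qquad \mathcal A=\overline{\operatorname{conv}}\{(u\cdot x)\mathbf 1_{w\cdot x>0}:|u|\le1,\ |w|=1\}.$$
These functions are positively homogeneous, so the closures are the same in $L^2$ of every nondegenerate centered Gaussian. Call a probability measure *admissible* if it is a mixture of centered Gaussians with covariances between $I/2$ and $2\lambda_1I$. Under any such measure, every $h\in\mathcal A$ satisfies $\|h\|_{L^k}\le C\sqrt k$ for all $k\ge1$.

The following standard facts are proved in Section 6.1.

**Proposition 1.** With $C$ depending only on $\lambda_1$:

* (a) Every pair in $\mathcal P_\Delta$ has $f_S,f_T\in\mathcal B$ and $f_T-f_S\in\Delta\mathcal A$.
* (b) For $F\in\mathcal B$ there is $W$ with $\|W\|_F\le1$ and $\|f_W-F/2\|_P^2+\|f_W-F/2\|_Q^2\le C/\ell$.
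* (c) For admissible $\nu$ and $m\ge1$, the set $2\mathcal A$ is covered by $e^{Cmd\log(2m)}$ balls of radius $m^{-1/2}$ in $L^2(\nu)$.

## 3 Main Results

**Definition 2** (Spectral decay). Fix $\alpha,L>0$. The shift has *decay $\alpha$* if $\lambda_i\le1+Li^{-\alpha}$ for all $i$. It has *exact decay $\alpha$* if equality holds for all $i$. We write
$$\theta=\min\{2\alpha,\tfrac12\},\qquad a=\min\{1,d/n_S\},\qquad b=\min\{1,d/n_T\}.$$

Note that $a,b\ge1/n$. Positive constants $c,C,d_0$ may depend on $\sigma,\alpha,L,\kappa,\epsilon$. In Theorem 1(i) and its proof they may also depend on $K$. They never depend on $d,\ell,n_S,n_T$ or $\Delta$.

**Theorem 1.** Let
$$B=\min\{\Delta^2,\Delta\sqrt b\}+\min\Big\{a^\theta,\ \ a^{\frac{\theta}{2-2\theta}}\,b^{\frac{1-2\theta}{2-2\theta}},\ \ \sqrt b\Big\}.$$

* (i) Fix $K\ge1$. If the shift has exact decay $\alpha$, $d\ge d_0$, $n\le d^K$ and $\ell\ge n$, then $\mathcal R\ge cB/(\log n)^{5/2}$.
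* (ii) If the shift has decay $\alpha$, then $\mathcal R\le Cn^\epsilon B$ for every $\epsilon>0$ and every width.

The first term of $B$ is the cost of the transfer distance. The second leads to the following conclusions for identical tasks, up to subpolynomial factors.

* **Fast decay** ($\alpha\ge1/4$). The risk is $\sqrt{d/(n_S+n_T)}$, as if there were no shift. This includes $1/4\le\alpha\le1/2$, where $\sum_i(\lambda_i-1)^2$ diverges and $P,Q$ become mutually singular by the Feldman–Hájek theorem.
* **Slow decay, few target samples** ($\alpha<1/4$, $b\ge a^\theta$). The risk is $a^{2\alpha}$. The exponent tends to zero with $\alpha$, while $r_S=1+L$ stays fixed.
* **Slow decay, an intermediate number of target samples** ($a<b<a^\theta$). The two samples together achieve a better rate than either does alone.
* **Many target samples** ($b\le a$). The risk is $\sqrt b$, and the source does not help.

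Our second result assumes only a bound on the transfer coefficient of [1].

**Theorem 2.** Fix $\kappa>1$ and $\epsilon\in(0,1)$, and put $\varrho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. Let $\Delta=0$, $n_T=0$ and $n_S=d^K$, where $d\ge d_0$ and $1\le K\le d^{\epsilon/8}$.

* (i) If $\lambda_i=\kappa$ for $i\le d/2$, $\lambda_i=1$ otherwise, and $\ell\ge n_S$, then $\mathcal R\ge c\,\varrho^{2(1+\epsilon)K}$.
* (ii) If $\lambda_1\le\kappa$, then $\mathcal R\le C\varrho^{2(1-\epsilon)K}$ for every width.

Thus the worst-case source sample size for risk $\eta$ is
$$d^{\,(1+o(1))\frac{\log(1/\eta)}{2\log(1/\varrho)}}$$
as $d\to\infty$ and $\eta\to0$ with $\log(1/\eta)=d^{o(1)}$. Without a shift, about $d/\eta^2$ samples suffice.

The lower bounds use output weights of both signs. The upper bounds make no claim about computation.

## 4 A Worked Example

Take $\Delta=0$, $n_S=d^{13}$ and $n_T=d^7$. Every shift in the table has $r_S=2$ and $r_T=1$, so the parameters of [1] do not distinguish them. The entries are the risks given by Theorem 1 for $\ell\ge n$, up to factors $d^{o(1)}$.

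| $\lambda_i$ | $P,Q$ as $d\to\infty$ | Source only | Target only | Both |
|---|---|---|---|---|
| $1+i^{-1}$ | equivalent | $d^{-6}$ | $d^{-3}$ | $d^{-6}$ |
| $1+i^{-1/4}$ | singular | $d^{-6}$ | $d^{-3}$ | $d^{-6}$ |
| $1+i^{-1/8}$ | singular | $d^{-3}$ | $d^{-3}$ | $d^{-4}$ |

If half of the $\lambda_i$ equal $2$ and the rest equal $1$, the transfer coefficients are again the same. By Theorem 2, the source-only risk is then bounded away from zero.

## 5 Proof outline and proof of Theorem 1

We derive the theorem from four lemmas, which are proved in the Appendix.

**Lower bound.** We construct a function that is small on source features and carries a hidden direction $v$ on target features. Let $H_r$ be the orthonormal Hermite polynomial of degree $r$. Put $p=\lceil2K\rceil$. Call an integer $j$ *allowed* if $1\le j\le d/4$, with $j=1$ required when $\alpha>1/4$.

**Lemma 1.** Assume exact decay, and let $j$ be allowed and $r\ge2$ even. For every unit vector $v$ supported on the coordinates $i>d/2$ there is $g_v\in\mathcal B$ with
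$$\|g_v\|_P^2\le Cj^{-p},\qquad \|g_v\|_Q^2\le Cj^{-\theta p}.$$
Under $Q$, its component of Hermite degree $r$ in the coordinates $i>d/2$ is $\chi(x_1,\dots,x_{2j})H_r(v\cdot x)$. The function $\chi$ does not depend on $v$, and $\|\chi\|_Q^2\ge cr^{-5/2}j^{-\theta p}$.

Averaging $m$ such functions and applying Fano's inequality gives the next lemma.

**Lemma 2.** Assume the hypotheses of Theorem 1(i). Let $j$ be allowed and $m\ge1$ an integer.

* (a) If $j^{-p}\le am^2$, $j^{-\theta p}\le bm^2$ and $mj^{\theta p}\le n^{2/3}$, then $\mathcal R\ge cj^{-\theta p}/(m\log^{5/2}n)$.
* (b) If $\Delta^2\le bm^2$ and $m\le n^{2/3}$, then $\mathcal R\ge c\Delta^2/(m\log^{5/2}n)$.

Part (b) with $m=\max\{1,\lceil\Delta/\sqrt b\rceil\}$ gives the first term of $B$. If $\theta=1/2$ or $b\le a$, part (a) with $j=1$ and $m=\lceil\min\{a,b\}^{-1/2}\rceil$ gives the second term.

For the remaining case, and for later use, define
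$$m_1=(a^\theta/b)^{1/(2-2\theta)}.$$
The middle entry in the second term of $B$ equals $bm_1=a^\theta m_1^{2\theta-1}$.

Suppose $\theta<1/2$ and $a<b$. Put $m_*=\max\{1,m_1\}$ and $u=am_*^2$. Since $am_1^2=(a/b)^{1/(1-\theta)}$, we have $d^{-K}\le u\le1$. Take $m=\lceil m_*\rceil$ and $j=\lceil u^{-1/p}\rceil\le\sqrt d+1$. Then
$$j^{-p}\le u\le am^2,\qquad j^{-\theta p}\le u^\theta\le bm^2,\qquad j^{-\theta p}/m\ge c\,a^\theta m_*^{2\theta-1}\ge c\sqrt a .$$
The last bound gives $mj^{\theta p}\le n^{2/3}$ for large $d$, so part (a) applies. The quantity $a^\theta m_*^{2\theta-1}$ is either the first or the middle entry in the second term of $B$. This proves Theorem 1(i).

**Upper bound.** A small source error alone is not enough. For $\alpha\le1/4$, adding a function $g_v$ with $j^{-p}\asymp\sqrt a$ to an estimator preserves the optimal source rate $\sqrt a$. Yet this perturbation has squared target norm about $a^{\theta/2}$, and we need $a^\theta$. We therefore use an inequality involving a third measure, and an estimator whose error is controlled at every scale.

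**Lemma 3** (Three-measure inequality). Assume decay $\alpha$, and let $0<\epsilon<\theta$. There is an admissible $\nu\ge Q/2$ such that all $h\in4\mathcal B$ satisfy
$$\|h\|_Q\le C\,\|h\|_P^{\theta-\epsilon}\,\|h\|_\nu^{1-\theta}.$$

Call $m$ a *level* if $m\in\{1,2,4,\dots\}$ and $m<2n$.

**Lemma 4.** For each admissible $\nu$ there is an estimator with $\|\widehat W_T\|_F\le1$ and the following property. For every pair in $\mathcal P_\Delta$, with probability at least $1-1/n$,
$$f_{\widehat W_T}-f_T=h+q,\qquad h\in2\mathcal B,\quad q\in2\Delta\mathcal A,$$
and for every level $m$ there are $h_m\in2\mathcal B$ and $q_m\in2\Delta\mathcal A$ with
$$\|h-h_m\|_\nu^2\le\frac4m,\qquad \|q-q_m\|_\nu^2\le\frac{4\Delta^2}m,\qquad \frac{\|h_m\|_P^2}{a}+\frac{\|h_m+q_m\|_Q^2}{b}\le Cm\log^2n .$$
The constant depends only on $\sigma$ and an upper bound on $\lambda_1$.

Apply Lemma 4 with the measure of Lemma 3. The exceptional event contributes at most $C/n\le CB$ to the risk. Outside it, write $\lesssim$ for inequality up to a factor $Cn^\epsilon(\log n)^C$. For consecutive levels, Lemma 3 gives
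$$\|h_{2m}-h_m\|_Q^2\le C(am\log^2n)^{\theta-\epsilon}m^{\theta-1}\lesssim a^\theta m^{2\theta-1}.$$
It also gives $\|h_1\|_Q^2\lesssim a^\theta$. At the top level $M\ge n$ we have $\|h-h_M\|_Q^2\le8/M\le8a^\theta M^{2\theta-1}$.

Since $\theta\le1/2$, summing over the levels above $m$ yields $\|h-h_m\|_Q^2\lesssim a^\theta m^{2\theta-1}$. Also $\|h-h_m\|_Q^2\le8/m$. Therefore
$$\|h+q\|_Q^2\lesssim\Delta^2+a^\theta, \tag{1}$$
and at every level
$$\|h+q\|_Q^2\lesssim bm+\frac{\Delta^2}m+\min\Big\{a^\theta m^{2\theta-1},\frac1m\Big\}. \tag{2}$$

Let $m_0=\max\{\Delta/\sqrt b,\ \min\{m_1,b^{-1/2}\}\}\le\sqrt n$. If $m_0<1$, then $\Delta<\sqrt b$ and $m_1<1$, so the right side of (1) equals $B$.

If $m_0\ge1$, take a level $m\in[m_0,2m_0)$. Every term of (2) is then at most $2bm_0$. When $m_0=\Delta/\sqrt b$, the number $bm_0$ is the first term of $B$. Otherwise $m_1\ge1$, and $bm_0=\min\{bm_1,\sqrt b\}$ is the second term. Since $\epsilon$ is arbitrary, Theorem 1(ii) follows. ∎

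## 6 Appendix

### 6.1 Sampling and Covering (Proof of Proposition 1)

(a) By Cauchy–Schwarz, $\sum_i|V_i||w_i|\le\|W\|_F$ for a matrix with rows $w_i$. This gives the first claim. The second follows in the same way from
$$\varphi((w+u)\cdot x)-\varphi(w\cdot x)=\int_0^1(u\cdot x)\mathbf 1_{(w+tu)\cdot x>0}\,dt .$$

(b) By density we may assume $F=\mathbb E\varphi(w^+\cdot x)-\mathbb E\varphi(w^-\cdot x)$ for random vectors $w^\pm$ in the unit ball. Draw $\ell/2$ independent copies of each, divide them by $\sqrt\ell$, and use them as the rows of $W$. Then $f_W$ has mean $F/2$, and its variance integrated against $P+Q$ is at most $C/\ell$.

(c) The same sampling argument, due to Maurey, puts each element of $\mathcal A$ within $C/\sqrt N$ of an average of $N$ generators. Under $\nu$, the signs of $w\cdot x$ and $w'\cdot x$ differ with probability at most $C|w-w'|$. By Cauchy–Schwarz, two generators are therefore within $C(|u-u'|+|w-w'|^{1/4})$ of each other. Take $N=\lceil Cm\rceil$ and round the parameters to a net of mesh $c/m^2$. ∎

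### 6.2 Hiding a Neuron from the Source (Proof of Lemma 1)

Define
$$A_1=\frac1j\sum_{i\le j}\frac{x_i^2}{\lambda_i},\qquad A_2=\frac1j\sum_{j<i\le2j}\frac{x_i^2}{\lambda_i},\qquad A=A_1+A_2,\qquad D=A_1-A_2 .$$
For $t\in[0,1]$ put $S_t=tA_1+(1-t)A_2$. Let $\psi(y,s)=\mathbb E|y+\sqrt sZ|$, where $Z$ is standard normal.

The quadratic form $S_t(x)$ is the variance of $z\cdot x$ for a centered Gaussian vector $z$ with $\mathbb E|z|^2\le1$. Hence, for $|v|\le1$ and $0\le\tau\le1$,
$$\psi(v\cdot x,\tau S_t(x))=\mathbb E_z|(v+\sqrt\tau z)\cdot x|\in4\mathcal B. \tag{3}$$
Take $\tau=1/(4r+8p)$ and $t_k=\frac13+\frac k{3p}$, and set
$$g_v=\frac1{2^{p+2}}\sum_{k=0}^p(-1)^{p-k}\binom pk\psi(v\cdot x,\tau S_{t_k})\in\mathcal B .$$
The integral formula for a finite difference gives
$$g_v=\frac14\Big(\frac{\tau D}{6p}\Big)^p\,\mathbb E_U\,\partial_s^p\psi(v\cdot x,\tau S_U), \tag{4}$$
where $U$ is the average of $p$ independent uniform variables on $[\frac13,\frac23]$.

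*Moments of $D$.* Under both $P$ and $Q$, the variable $D-\mathbb ED$ is an average of $j$ independent centered variables whose moments are uniformly bounded. Thus $\mathbb E|D-\mathbb ED|^{2p}\le Cj^{-p}$. The means are
$$\mathbb E_PD=0,\qquad |\mathbb E_QD|=\frac1j\sum_{i\le j}\frac{L(i^{-\alpha}-(i+j)^{-\alpha})}{\lambda_i\lambda_{i+j}}\asymp j^{-\alpha}=j^{-\theta/2}.$$
Here we used that $j$ is allowed and that $i+j\ge2i$.

*Upper bounds.* Since $\partial_s\psi=(2\pi s)^{-1/2}e^{-y^2/2s}$, we have $|\partial_s^p\psi|\le Cs^{1/2-p}$ uniformly in $y$. As $S_U\ge A/3$, equation (4) yields
$$|g_v|\le C\sqrt A\,(|D|/A)^p .$$
This is at most $C|D|^p$ when $A\ge1/(2\lambda_1)$. Otherwise it is at most $C$, and that event has probability at most $e^{-cj}$ under both measures. The two norm bounds follow.

*The Hermite component.* Let $c_r=\mathbb E[|Z|H_r(Z)]$. For even $r$,
$$c_r^2=\frac2\pi\frac{((r-3)!!)^2}{r!}\asymp r^{-5/2}.$$
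If $Y$ is an independent standard normal, then $Y+\sqrt sZ$ has variance $1+s$ and correlation $(1+s)^{-1/2}$ with $Y$. So the $r$th Hermite coefficient of $\psi(\cdot,s)$ is $c_r(1+s)^{(1-r)/2}$. Differentiating $p$ times and using (4) and the choice of $\tau$,
$$|\chi|\ge c\,|c_r|\,(\tau r)^p|D|^p(1+\tau A)^{-r/2-p}\ge c\,|c_r|\,|D|^pe^{-A/8}.$$
Jensen's inequality gives $\mathbb E_Qe^{A/4}\le(\mathbb Ee^{Z^2/4})^2=2$. By Cauchy–Schwarz,
$$\mathbb E_Q[D^{2p}e^{-A/4}]\ge\tfrac12(\mathbb E_Q|D|^p)^2\ge\tfrac12|\mathbb E_QD|^{2p}\ge cj^{-\theta p}.$$
This proves the bound on $\chi$. ∎

### 6.3 The Packing Argument (Proof of Lemma 2)

Let $r$ be the least even integer with $2^r\ge4n$. There are $e^{cd}$ unit vectors supported on the coordinates $i>d/2$ whose pairwise inner products are at most $1/2$ in absolute value. Since $m\le d^K$, they contain $m$ disjoint sets of a common size $N\ge e^{c'd}$.

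Form words $(v_1,\dots,v_m)$ by taking one vector from each set. Greedy selection gives at least $N^m/(2^mN^{m/2})\ge e^{cmd}$ words at pairwise Hamming distance at least $m/2$. For each word choose signs $\xi_i$ so that $F=\frac1m\sum_i\xi_ig_{v_i}\in\mathcal B$ satisfies
$$\|F\|_P^2\le Cj^{-p}/m,\qquad \|F\|_Q^2\le Cj^{-\theta p}/m .$$
Random signs achieve both bounds with positive probability, by Lemma 1 and Markov's inequality.

We have $\langle H_r(v\cdot x),H_r(v'\cdot x)\rangle_Q=(v\cdot v')^r$. So the Gram matrix of at most $2m$ distinct such functions has least eigenvalue at least $1-2m2^{-r}\ge1/2$. The difference of the functions $F,F'$ of two words has at least $m$ coefficients equal to $\pm1/m$. Projecting onto degree $r$ gives
$$\|F-F'\|_Q^2\ge\frac{\|\chi\|_Q^2}{2m}\ge\frac{c\,j^{-\theta p}}{m\log^{5/2}n}. \tag{5}$$
Replace each $F/2$ by a network $f_W$ from Proposition 1(b). The squared error is at most $C/n$. As $mj^{\theta p}\le n^{2/3}$, the networks still satisfy (5), with a smaller $c$, when $d\ge d_0$.

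For (a), take $W_S=W_T=\beta W$ with a small constant $\beta$. The Kullback–Leibler divergence of the data from the data of the zero network is
$$\frac{\beta^2}{2\sigma^2}\big(n_S\|f_W\|_P^2+n_T\|f_W\|_Q^2\big)\le C\beta^2(n_Sam+n_Tbm+1)\le C\beta^2md .$$
There are at least $e^{cmd}$ hypotheses. For small $\beta$ and large $d$, Fano's inequality shows that every test errs with average probability at least $1/2$. The separation (5) now gives the claim.

For (b), use $j=1$, $W_S=0$ and $W_T=\beta\Delta W$. The divergence is at most $C\beta^2\Delta^2(n_T/m+1)\le C\beta^2md$, and the squared separation is at least $c\Delta^2/(m\log^{5/2}n)$. ∎

### 6.4 The Risk at Complex Covariances

For $\omega\in\mathbb C^d$ with all $\operatorname{Re}\omega_i>0$, and $h\in4\mathcal B$, define
$$\gamma_\omega(x)=\prod_i\sqrt{\frac{\omega_i}{2\pi}}\,e^{-\omega_ix_i^2/2},\qquad \Phi(\omega)=\int h(x)^2\gamma_\omega(x)\,dx .$$
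The function $\Phi$ is holomorphic. The total variation of $\gamma_\omega$ can be exponential in $d$, but $\Phi$ obeys dimension-free bounds.

**Lemma 5.**

* (a) If $\operatorname{Re}\omega_i\ge1/\Gamma$ and $|\omega_i|\le\Gamma$ for all $i$, then $|\Phi(\omega)|\le C(\Gamma)$.
* (b) Let $0<\delta\le1/8$ and $J\ge0$. Suppose $\omega_i=1$ for $i\le J$, and $\omega_i=(1+\zeta_i)/\lambda_i$ for $i>J$, where $|\zeta_i|\le\delta$ and $\sum_{i>J}|\zeta_i|^2\le G$. Then $|\Phi(\omega)|\le C(\delta,J,G,\lambda_1)\|h\|_P^{2(1-4\delta)}$.

*Proof.* (a) By bilinearity and continuity, it suffices to bound $\int\varphi(w\cdot x)\varphi(w'\cdot x)\gamma_\omega$ for $|w|,|w'|\le1$. Let $U\in\mathbb R^{d\times2}$ have orthonormal columns whose span contains $w$ and $w'$. The product of the two neurons is a function of $y=U^\top x$, bounded by $|y|^2$.

The image of the complex measure $\gamma_\omega dx$ under $U^\top$ has Fourier transform $e^{-\xi^\top M\xi/2}$, where $M=U^\top\operatorname{diag}(1/\omega_i)U$. We have $\operatorname{Re}M\succeq\Gamma^{-3}I$ and $\|M\|\le\Gamma$. These transforms form a bounded set in the Schwartz space of $\mathbb R^2$, and hence so do the corresponding densities $\pi_M$. Thus $\int|y|^2|\pi_M(y)|\,dy\le C(\Gamma)$.

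(b) Let $k=1/(2\delta)$, and let $R$ be the density of $\gamma_\omega dx$ with respect to $P$. It is a product over coordinates. Each factor with $i\le J$ is at most $\sqrt{\lambda_i}$, because $\lambda_i\ge1$. For $i>J$, the $k$th absolute moment of the factor is
$$|1+\zeta_i|^{k/2}(1+k\operatorname{Re}\zeta_i)^{-1/2}\le e^{k^2|\zeta_i|^2}.$$
This uses $\log|1+\zeta|\le\operatorname{Re}\zeta+|\zeta|^2/2$, and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. Hence $\|R\|_{L^k(P)}\le\lambda_1^{J/2}e^{kG}$. Hölder's inequality gives
$$|\Phi(\omega)|\le(\mathbb E_Ph^2)^{1-2/k}(\mathbb E_Ph^4)^{1/k}\|R\|_{L^k(P)},$$
and $\mathbb E_Ph^4\le C$. ∎

### 6.5 The Three-Measure Inequality (Proof of Lemma 3)

We use the following form of subharmonicity twice. Let $F$ be bounded and holomorphic on a strip or half-disc, and continuous on its closure. Then $\log|F(z)|$ is at most the average of $\log|F|$ against harmonic measure from $z$.

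Put $\vartheta=\theta-\epsilon/2$, $\delta=\epsilon/12$ and $J=\lceil(L/\delta)^{1/\alpha}\rceil$. For $i\le J$ we keep $\omega_i=1$ throughout. For $i>J$ and $0\le\operatorname{Re}z\le1$, set
$$\zeta_i(z)=\delta\Big(\frac{\lambda_i-1}\delta\Big)^{z/\vartheta},\qquad \omega_i(z)=\frac{1+\zeta_i(z)}{\lambda_i},$$
with $\zeta_i=0$ if $\lambda_i=1$. Then $|\zeta_i(z)|\le\delta$, so $F(z)=\Phi(\omega(z))$ is bounded by Lemma 5(a). Also $F(\vartheta)=\|h\|_Q^2$. Consequently
$$\log\|h\|_Q^2\le(1-\vartheta)\int\log|F(\mathrm iy)|\,d\mu_0(y)+\vartheta\sup_y\log|F(1+\mathrm iy)|, \tag{6}$$
where the probability measure $\mu_0$ depends only on $\vartheta$.

*The right edge.* Since $2\alpha/\vartheta>1$, we have $\sum_i|\zeta_i(1+\mathrm iy)|^2\le C\sum_ii^{-2\alpha/\vartheta}\le C$. Lemma 5(b) gives $|F(1+\mathrm iy)|\le C\|h\|_P^{2(1-4\delta)}$.

*The left edge.* Here the parameters are close to real ones, so we interpolate again. Fix $y$. For $|s|\le1$ and $i>J$, put
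$$\omega_i^y(s)=\frac1{\lambda_i}\Big(1+\operatorname{Re}\zeta_i(\mathrm iy)+\frac s{4\delta}\operatorname{Im}\zeta_i(\mathrm iy)\Big).$$
Then $|\lambda_i\omega_i^y(s)-1|\le3/8$, so $|\Phi(\omega^y(s))|\le C$ by Lemma 5(a). At $s=4\delta\mathrm i$ we recover $\omega(\mathrm iy)$. For real $s$, the density $\gamma_{\omega^y(s)}$ is an admissible Gaussian.

Seen from $4\delta\mathrm i$, the arc of the upper unit half-disc has harmonic measure $\delta'=\frac4\pi\arctan(4\delta)\le6\delta$. Let $\mu_1$ be the normalized harmonic measure on the diameter. Then
$$\log|F(\mathrm iy)|\le C+(1-\delta')\int\log\Phi(\omega^y(s))\,d\mu_1(s).$$
Define the admissible measure $\nu_0=\iint\gamma_{\omega^y(s)}\,d\mu_1(s)\,d\mu_0(y)$, which does not depend on $h$. By Jensen's inequality, the double average of $\log\Phi(\omega^y(s))$ is at most $\log\|h\|_{\nu_0}^2$. Substituting in (6),
$$\|h\|_Q\le C\|h\|_P^{\vartheta(1-4\delta)}\|h\|_{\nu_0}^{(1-\vartheta)(1-\delta')}.$$
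The exponents are at least $\theta-\epsilon$ and $1-\theta$, respectively. Both norms are bounded by a constant, so we may lower the exponents to these values. Finally take $\nu=(\nu_0+Q)/2$. ∎

### 6.6 A Multiscale Estimator (Proof of Lemma 4)

*Test functions.* At level $m$, cover $2\mathcal B$ by closed $L^2(\nu)$ balls of radius $m^{-1/2}$, and $2\Delta\mathcal A$ by closed balls of radius $\Delta m^{-1/2}$. A *cell* is a nonempty intersection of $2\mathcal B\times2\Delta\mathcal A$ with a product of two such balls. By Proposition 1(c), we may use at most $e^{\Lambda_m/2}$ cells, where $\Lambda_m=C_1md\log n$ and $C_1$ is large.

Each cell is closed, bounded and convex. It therefore contains a minimizer of the Hilbert seminorm
$$N(h,q)^2=\|h\|_P^2/a+\|h+q\|_Q^2/b .$$
Fix one minimizer $(h',q')$ per cell. Call $h'$ a source test function and $h'+q'$ a target test function. They do not depend on the data.

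*Estimating correlations.* Consider $n'\ge C\Lambda$ independent copies of a variable with variance $s^2$, where $\Lambda\ge1$. The median-of-means estimator has error at most $Cs\sqrt{\Lambda/n'}$ with probability at least $1-e^{-\Lambda}$ [14, Theorem 2].

For a source test function $g$ of level $m$, apply this to $yg(x)$ with $\Lambda=\Lambda_m$. The function $f_S$ is sub-Gaussian and $\mathbb E_Pg^4\le C$. Splitting according to whether $f_S^2\le C\log n$ gives
$$\mathbb E[y^2g(x)^2]\le C\|g\|_P^2\log n+Cn^{-2}.$$
We thus obtain an estimate $\hat c_g$ such that, with probability at least $1-e^{-\Lambda_m}$,
$$|\hat c_g-\langle f_S,g\rangle_P|\le C\sqrt{am}\,(\|g\|_P+1/n)\log n. \tag{7}$$
If $n_S<C\Lambda_m$, take $\hat c_g=0$ instead. Then (7) follows from Cauchy–Schwarz, because $\sqrt{am}\log n\ge c$.

Treat the target test functions in the same way, with $f_T,Q,b$ in place of $f_S,P,a$. All these inequalities hold together with probability at least $1-2\sum_me^{-\Lambda_m/2}\ge1-1/n$.

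*The estimator.* Choose $(\widehat W_S,\widehat W_T)\in\mathcal P_\Delta$ whose networks $\hat f_S,\hat f_T$ satisfy all the inequalities in place of $f_S,f_T$. Output zero if there is no such pair. There are finitely many continuous constraints on a compact set, so the choice can be made measurably.

On the event above, the true pair is feasible. Put
$$h=\hat f_S-f_S\in2\mathcal B,\qquad q=(\hat f_T-\hat f_S)-(f_T-f_S)\in2\Delta\mathcal A .$$
Let $(h_m,q_m)$ be the chosen minimizer of a level-$m$ cell containing $(h,q)$. The first two bounds of the lemma follow from the diameter of the cell.

For the third, write $N_m=N(h_m,q_m)$. First-order optimality over the convex cell gives
$$N_m^2\le\frac{\langle h,h_m\rangle_P}a+\frac{\langle h+q,h_m+q_m\rangle_Q}b .$$
Both the true and the estimated pair satisfy (7) and its target analogue. Since $a,b\ge1/n$, the right side is at most $C\sqrt m\,(N_m+1)\log n$. Hence $N_m\le C\sqrt m\log n$. ∎

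### 6.7 Proof of Theorem 2 (Lower bound)

Use the notation of Section 6.2 with $j=\lfloor d/2\rfloor$, and now let $p=\lceil(1+\epsilon/2)K\rceil$. Constants here do not depend on $p$. By (3),
$$g=\frac1{8\pi}\int_0^{2\pi}\cos(p\phi)\,\psi\big(0,S_{\cos^2(\phi/2)}\big)\,d\phi\in\mathcal B .$$
Put $u=(\sqrt{A_1}-\sqrt{A_2})/(\sqrt{A_1}+\sqrt{A_2})$. Then $\psi(0,s)=\sqrt{2s/\pi}$ and
$$\sqrt{S_{\cos^2(\phi/2)}}=\tfrac12\big(\sqrt{A_1}+\sqrt{A_2}\big)(1+ue^{\mathrm i\phi})^{1/2}(1+ue^{-\mathrm i\phi})^{1/2}.$$
Expanding both square roots,
$$g=\frac{\sqrt{A_1}+\sqrt{A_2}}{4\sqrt{2\pi}}\sum_{k\ge0}\binom{1/2}k\binom{1/2}{k+p}u^{2k+p}.$$
The numbers $|\binom{1/2}k|\asymp k^{-3/2}$ decrease, and $\sum_{k\ge1}|\binom{1/2}k|u^{2k}=1-\sqrt{1-u^2}$. The triangle inequality therefore gives
$$c\,p^{-3/2}\sqrt{A(1-u^2)}\,|u|^p\le|g|\le C\sqrt A\,|u|^p .$$

Under $P$, the variables $A$ and $u$ are independent, since they depend on the radius and the direction of a standard Gaussian vector. Also $\mathbb E_PA=2$ and $Au^2\le(\sqrt{A_1}-\sqrt{A_2})^2$. The difference $\sqrt{A_1}-\sqrt{A_2}$ is a centered $\sqrt{2/j}$-Lipschitz function of that vector. By Gaussian concentration,
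$$\|g\|_P^2\le C\,\mathbb E_P\big(\sqrt{A_1}-\sqrt{A_2}\big)^{2p}\le(Cp/d)^p\le d^{-(1-\epsilon/4)p}\le1/n_S .$$

Under $Q$, we have $A_1\to1/\kappa$ and $A_2\to1$ in probability as $d\to\infty$, so $|u|\to\varrho$. For $d\ge d_0$, with probability at least $1/2$ we have $A\ge1$ and $\varrho^{1+\epsilon/4}\le|u|\le\sqrt\varrho$. Since $(1+\epsilon/2)(1+\epsilon/4)<1+\epsilon$,
$$\|g\|_Q^2\ge c\,p^{-3}\varrho^{2p(1+\epsilon/4)}\ge c\,\varrho^{2(1+\epsilon)K}.$$

Approximate $g/2$ by $f_W$ using Proposition 1(b). The squared error is at most $Cd^{-K}$, which is negligible against $\varrho^{4K}$ for $d\ge d_0$. The data laws for $W_S=W_T=W$ and $W_S=W_T=0$ have Kullback–Leibler divergence at most $C$. Le Cam's two-point bound, with the Bretagnolle–Huber inequality, gives $\mathcal R\ge ce^{-C}\|f_W\|_Q^2\ge c\varrho^{2(1+\epsilon)K}$. ∎

### 6.8 Proof of Theorem 2 (Upper bound)

Since $(1+\varrho)/(1-\varrho)=\sqrt\kappa$, there are $s_i\in[-1,1]$ with $\lambda_i/\sqrt\kappa=(1+s_i\varrho)/(1-s_i\varrho)$. For $h\in4\mathcal B$ and $|z|<1$, put
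$$\omega_i(z)=\frac1{\lambda_i}\,\frac{1+s_iz}{1-s_iz},\qquad F(z)=\Phi(\omega(z)).$$
All $\omega_i(\varrho)$ equal $\kappa^{-1/2}$. By homogeneity, $F(\varrho)=\sqrt\kappa\,\|h\|_Q^2$.

Fix a small $\delta>0$. On $|z|=1-\delta$, Lemma 5(a) gives $|F|\le C$. On $|z|=d^{-1/2}$ we have $|\lambda_i\omega_i-1|\le3d^{-1/2}\le\delta$ for large $d$. So Lemma 5(b), with $J=0$ and $G=9$, gives $|F|\le C\|h\|_P^{2(1-4\delta)}$ there.

Hadamard's three-circles theorem at $z=\varrho$ gives the inner circle the weight
$$\frac{\log((1-\delta)/\varrho)}{\log((1-\delta)\sqrt d)} .$$
For $\delta$ small in terms of $\epsilon$ and $\kappa$, we conclude that
$$\|h\|_Q^2\le C\|h\|_P^{2\beta},\qquad \beta=(1-\epsilon/2)\,\frac{2\log(1/\varrho)}{\log d}. \tag{8}$$

Apply Lemma 4 with $\nu=Q$ and $\Delta=0$, so that $q=0$ and $a=d^{1-K}$. Choose a level $m\in[\varrho^{-2K},2\varrho^{-2K})$, which exists for $d\ge d_0$. Applying (8) to $h_m$,
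$$\mathcal R\le C(am\log^2n)^\beta+C/m+C/n .$$
Here $a^\beta=\varrho^{(2-\epsilon)(K-1)}$. Since $\beta=O(1/\log d)$ and $\log n=K\log d$, we have $(m\log^2n)^\beta\le C\varrho^{-\epsilon K}$ for $d\ge d_0$. The other two terms are at most $C\varrho^{2K}$. Hence $\mathcal R\le C\varrho^{2(1-\epsilon)K}$. ∎
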